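# The Number of Well-Separated Modes of an Offset-Normal Shape Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based clustering of planar shapes reads each offset-normal component as one cluster. We ask how many clusters a single component can contain. Two modes are called $D$-separated if, on every path between them, the density falls to at most $1/D$ of the lower one. Suppose that $k\ge3$ Gaussian landmarks follow a factor model with $q$ factors and isotropic residuals. Once $D$ exceeds a non-explicit constant depending only on $k$, the largest possible number of $D$-separated modes of the Bookstein shape density is exactly $\min(2q+1,2k-3)$. For unrestricted covariance it is exactly $2k-3$. Only two of these modes can carry appreciable probability: as $D\to\infty$, the largest probability that $N$ observations from an $M$-component mixture with unrestricted covariances are $D$-separated tends to $\prod_{j<N}(1-j/2M)$. For complex normal landmarks, every upper level set of the shape density is connected.

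**Keywords:** Bookstein coordinates; Factor analyzer; Multimodality; Offset-normal shape distribution; Shape clustering

## 1 Introduction

A basic model in statistical shape analysis takes a Gaussian configuration of planar landmarks and removes its location, size and orientation. The result is the offset-normal shape distribution (Mardia and Dryden, 1989; Dryden and Mardia, 1991). Kume and Welling (2010) fitted mixtures of these distributions. Huang, Styner and Zhu (2015) added a factor model for each covariance matrix, obtaining mixtures of offset-normal shape factor analyzers (MOSFA), and interpreted the fitted components as subpopulations of corpus callosum shapes.

For Euclidean data, one Gaussian component is also one cluster in the sense of Hartigan (1975), because the upper level sets of its density are connected. For shapes this raises three questions. First, when does a single component have that property? Second, how many modes can $q$ latent factors create? Third, how many of them would be visible in a sample?

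The closest classical result is due to Marsaglia (1965), who found that a ratio of two real normal variables may be unimodal or bimodal. Bookstein coordinates are ratios of complex-valued Gaussian variables with a common denominator. Dryden and Mardia (1991) derived their density, examined triangles in detail, and gave a normal approximation for small variation. Much more is known about modes of finite Gaussian mixtures (Ray and Lindsay, 2005; Ray and Ren, 2012; Améndola et al., 2020; Nguyen, 2026; Améndola and Rodriguez, 2026). An offset-normal density is a continuous Gaussian mixture, so those results give no bound here. We know of no earlier bound on its number of modes for general covariance.

The aim of this paper is to answer these questions for modes separated by sufficiently deep valleys. Complex normal covariances give one cluster. Each factor can add two modes and no more, until the total reaches $2k-3$. At most two modes per component carry appreciable probability. All of these bounds are attained.

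Section 2 states the results. Section 3 describes the extremal examples, and Section 4 treats the MOSFA covariance models. Proofs are in the supplementary document that follows Section 5.

## 2 Methodology

### 2.1 Offset-normal shape distribution

Let $k\ge3$, $n=k-1$ and $p=2n$. Subtracting the first landmark from the others gives the preform $X\in\mathbb C^n=\mathbb R^p$. We assume $X\sim N_p(\mu,\Sigma)$ with $\Sigma$ positive definite, and write $\phi$ for its density. The shape of $x\ne0$ is its class $[x]$ in the projective space $\mathbb{CP}^{n-1}$.

Let $\rho$ be a nonzero Hermitian seminorm on $\mathbb C^n$, and put

$$f([z])=\rho(z)^p\int_{\mathbb C}|h|^{p-2}\phi(hz)\,dh. \tag{1}$$

For $\rho(z)=|z_1|$ this is the *Bookstein density*, that is, the density of $(X_2/X_1,\dots,X_n/X_1)$, extended by zero where $z_1=0$. It is formula (3) of Huang et al. (2015). For the Euclidean norm, (1) is proportional to the *Kendall density*, the density with respect to the uniform measure on shape space.

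Let $J$ be the real matrix of multiplication by $\mathrm i=\sqrt{-1}$. For $\kappa\ge1$ define

$$r_\kappa(\Sigma)=\text{the number of positive eigenvalues of } J^T\Sigma^{-1}J-\kappa\Sigma^{-1}.$$

This counts the circularity coefficients of $X$ (Eriksson and Koivunen, 2006) above a threshold determined by $\kappa$. In particular, $r_1(\Sigma)=0$ exactly when $\Sigma$ commutes with $J$, which is the complex normal case.

### 2.2 Separated modes

Let $D>1$. Shapes $S_1,\dots,S_N$ of positive density are *$D$-separated* if every path from $S_i$ to $S_j$, $i\ne j$, contains a point where

$$f\le \min\{f(S_i),f(S_j)\}/D .$$

This is the notion of prominence used in persistence-based clustering (Chazal et al., 2013), applied to $\log f$.

Separated shapes give separated modes. Let $C_i$ be the component of $\{f>f(S_i)/D\}$ containing $S_i$, and let $S_i'$ maximize $f$ on $C_i$. A path from $S_i'$ to $S_j'$ extends inside $C_i$ and $C_j$ to a path from $S_i$ to $S_j$. Its low point lies in neither $C_i$ nor $C_j$. Hence the local maxima $S_i'$ are also $D$-separated.

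### 2.3 Modal properties

**Proposition 1 (Unimodality).** *If $\Sigma$ commutes with $J$, then for every $\mu$ and $\rho$ all upper level sets of $f$ are connected.*

**Theorem 1 (Upper Bound).** *For every $k\ge3$ and $\kappa\ge1$ there is a constant $D_{k,\kappa}$ such that, for all $\mu$, $\Sigma$ and $\rho$, the function $f$ has at most*

$$\min\{2r_\kappa(\Sigma)+1,\ 2k-3\}$$

*modes that are $D_{k,\kappa}$-separated.*

**Theorem 2 (Sharpness).** *Let $1\le q\le k-2$ and $D>1$. There are $\mu$, a $p\times q$ matrix $\Lambda$ and $\sigma>0$ such that the Bookstein density with $\Sigma=\Lambda\Lambda^T+\sigma^2I_p$ has $2q+1$ modes that are $D$-separated. The Kendall density has that many for some $\mu$ and some $\Sigma$ with $r_1(\Sigma)\le q$.*

For $k=3$, these theorems give a complex counterpart of Marsaglia's observation. A ratio of two jointly Gaussian complex variables can have three arbitrarily well separated modes, but not four.

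For a mixture of offset-normal distributions, define separation using the Bookstein density of the mixture.

**Theorem 3 (Visible Clusters).** *Fix $k\ge3$, $M\ge1$ and $N\ge2$. Let $S_1,\dots,S_N$ be independent shapes from a mixture of $M$ offset-normal distributions. Then*

$$\lim_{D\to\infty}\ \sup\ \Pr(S_1,\dots,S_N\text{ are }D\text{-separated})=\prod_{j=0}^{N-1}\Big(1-\frac j{2M}\Big),$$

*where the supremum is over all weights, means and positive definite covariances.*

The limit is the probability that $N$ birthdays are distinct in a year of $2M$ days. In this sense $M$ components can produce $2M$ sharply separated groups of observations, and no more.

## 3 Extremal Examples

Let $L$ be large, put $m_j=e^{jL^2/2}$, and define

$$x(b)=\big(b_1,\ m_1(L+b_1),\dots,m_q(L+b_q),\ 0,\dots,0\big)\in\mathbb R^n\subset\mathbb C^n. \tag{2}$$

Theorem 2 uses $X=x(b)+\sigma e$, where $b\sim N_q(0,I)$ and $e\sim N_p(0,I)$ are independent and $\sigma$ is small. The landmarks are then nearly collinear.

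Two effects create the modes. Large configurations are probable, but a small rotation moves them far from the real axis, so few rotations contribute to (1). Small configurations are improbable, but tolerate more rotation. This trade-off produces $q+1$ preferred sizes. Every size except the smallest then splits in two according to the sign of the baseline coordinate $b_1$.

A stable baseline removes only the second effect. If the first coordinate in (2) is replaced by $1$, the proof in Section S.3 still gives $q+1$ separated modes.

## 4 Consequences for Shape Factor Analyzers

A MOSFA component has $\Sigma=\Lambda\Lambda^T+\Omega$, with $q$ factors and $\Omega$ diagonal. Suppose that, at each landmark, the two residual variances differ by a factor of at most $\kappa$. Then $J^T\Omega^{-1}J\preceq\kappa\Omega^{-1}$. By the Woodbury identity, $\Sigma^{-1}=\Omega^{-1}-BB^T$ with $B$ of rank at most $q$. Hence

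$$J^T\Sigma^{-1}J-\kappa\Sigma^{-1}\preceq\kappa BB^T,$$

and $r_\kappa(\Sigma)\le q$. Theorems 1 and 2 now give the following result. For $q>k-2$, add zero columns to $\Lambda$.

**Corollary 1 (Factor Analyzers).** *Let $D\ge D_{k,\kappa}$. Among components with $q$ factors and residual variance ratios at most $\kappa$, the largest number of $D$-separated modes of the Bookstein density is exactly $\min(2q+1,2k-3)$.*

Huang et al. (2015) simulate three covariance structures. Their isotropic and cyclic Markov covariances commute with $J$, so Proposition 1 applies. Their third structure has $q=2$ and $\kappa=2$, so each component has at most five $D_{k,2}$-separated modes.

## 5 Conclusion

We have determined the largest number of deeply separated modes of an offset-normal shape density, and the number of them that can carry probability. Two questions remain. First, $D_{k,\kappa}$ comes from a compactness argument, and we have no explicit value for it. Second, Theorem 1 does not count shallow local maxima, and we have not determined how many of those there can be.

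## Supplementary Document: Proofs

Except in Section S.3, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Mahalanobis inner product and norm of $\Sigma$ on $V=\mathbb C^n$. The map $J$ need not be an isometry for this norm. When treating one component, we drop the normalizing constant of $\phi$.

### S.1 A comparison function

Define

$$K_x(u)=\min_{\delta\in\mathbb R}\big(\delta^2+|Ju-\delta x|^2\big)^{1/2},\qquad t(x)=\big(1+K_x(x)^2\big)^{1/2},\qquad \omega(x)=(1+|x|^2)^{1/2},$$

$$\Phi(x)=\frac{\rho(x)^p\,e^{-|x-\mu|^2/2}}{\omega(x)\,t(x)} .$$

Each $K_x$ is a norm on the real space $V$. Directly from the definition,

$$K_x(u)\le|Ju|,\qquad K_x(Jx)\le1,\qquad K_{x'}\le(1+|x-x'|)K_x. \tag{3}$$

Consequently

$$t(x+u)\le(1+|u|)\{t(x)+K_x(u)\},\qquad K_x(x'-x)\le t(x)+(1+|x'-x|)\,t(x'), \tag{4}$$

and, when $\rho(x)>0$,

$$\frac{\Phi(x+u)}{\Phi(x)}\ge\Big(\frac{\rho(x+u)}{\rho(x)}\Big)^p\,\frac{\exp\{\langle\mu-x,u\rangle-|u|^2/2\}}{(1+|u|)^2\{1+K_x(u)/t(x)\}}. \tag{5}$$

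Carrying out the minimization in $K_x(x)$ gives

$$\omega(x)^2t(x)^2=\det\{I_2+\operatorname{Gram}(x,Jx)\}. \tag{6}$$

**Lemma 1.** *There is $C$, depending only on $k$, such that $C^{-1}f([z])\le\max_{x\in\mathbb Cz}\Phi(x)\le Cf([z])$.*

*Proof.* We may assume $\rho(z)=1$, since all terms vanish if $\rho(z)=0$. Let $\rho_+\ge\rho_->0$ be the extreme values of $\rho$ on the unit circle of the real plane $\mathbb Cz$. Let $\hat x$ be the projection of $\mu$ on this plane. Under $x=hz$ we have $dh=\rho_+\rho_-\,dx$. Therefore, up to constants depending on $k$,

$$f([z])\asymp\rho_+\rho_-\{\rho(\hat x)+\rho_+\}^{p-2}e^{-|\hat x-\mu|^2/2}. \tag{7}$$

For $x\in\mathbb Cz$, the vectors $x$ and $Jx$ are $\rho$-orthogonal and have equal $\rho$-length. Their Gram matrix thus has eigenvalues $\rho(x)^2/\rho_\pm^2$. By (6),

$$\Phi(x)=\rho_+\rho_-\,\rho(x)^{p-2}e^{-|x-\mu|^2/2}\prod_\pm\frac{\rho(x)}{\{\rho(x)^2+\rho_\pm^2\}^{1/2}}. \tag{8}$$

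The upper bound follows from $\rho(x)\le\rho(\hat x)+\rho_+|x-\hat x|$. For the lower bound, take a unit vector $e\in\mathbb Cz$ with $\rho(e)=\rho_+$. One of $x=\hat x\pm e$ has $\rho(x)^2\ge\rho(\hat x)^2+\rho_+^2$. ∎

### S.2 Proof of Theorem 1

We divide the modes into two classes and attach a dimension to each mode. Within a class these dimensions turn out to be distinct, and counting their possible values gives the bound.

**Step 1: Reduction to peaks.** Suppose the theorem fails for some $k$ and $\kappa$. Then there is a sequence of parameters, with $r=r_\kappa(\Sigma)$ fixed, having $N=\min(2r+1,2n-1)+1$ shapes that are $D$-separated, with $D\to\infty$.

All objects below are sequences, and limits are taken along a fixed free ultrafilter. For nonnegative quantities, write $a\lesssim b$ if $a\le Cb$ for some constant $C$, and $a\ll b$ if $a\le\epsilon b$ for every $\epsilon>0$, in each case on a set of the ultrafilter. Write $a\asymp b$ if $a\lesssim b\lesssim a$. If $a\lesssim b$ fails, then $a\gg b$. A bound that holds for every sequence of vectors holds uniformly.

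Call $x'$ *reachable* from $x$ if $[x]$ and $[x']$ are joined by a path on which $f\gtrsim\Phi(x)$. By Lemma 1, we may move along paths in $V$ on which $\Phi\gtrsim\Phi(x)$, and we may multiply by nonzero complex numbers. Call $x$ a *peak* if $\Phi(x)>0$ and $\Phi(x')\lesssim\Phi(x)$ for every reachable $x'$.

Take the modes $S_i'$ of Section 2.2, and let $x_i$ maximize $\Phi$ on the complex line of $S_i'$. A path from $S_i'$ on which $f\gtrsim f(S_i')$ stays in $C_i$. Hence $x_1,\dots,x_N$ are peaks, and none is reachable from another.

Choose a real linear functional $\ell$ such that $|\ell(u)|\le\rho(u)$ for all $u$ and $|\ell(x_i)|\asymp\rho(x_i)$ for all $i$. To find one, write $\rho(u)=|Bu|$ and take $\ell(u)=\langle\theta,Bu\rangle$ for a random unit vector $\theta$.

For one of the peaks $x=x_i$, write

$$y=\ell(x),\quad t=t(x),\quad K=K_x,\quad g(u)=\langle\mu-x,u\rangle,\quad \|u\|=|u|+K(u)/t .$$

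We add the subscript $i$ when comparing peaks.

**Lemma 2.** *(a) For every $u$, $|g(u)|\lesssim\|u\|+|\ell(u)/y|$.*

*(b) If $|u|\ll1$, $K(u)\lesssim t$, $\lim g(u)\ge0$ and $\lim\ell(u)/y\ge0$, then $|g(u)|+\rho(u)/\rho(x)\ll1$.*

*Proof.* (a) Otherwise there is $u$ with $\|u\|+|\ell(u)/y|=1/2$ and $g(u)\gg1$. By (5), $x+u$ is reachable along a segment and $\Phi(x+u)\gg\Phi(x)$. This is impossible at a peak.

(b) Choose $T\gg1$ so slowly that $T|u|$ and the negative parts of $Tg(u)$ and $T\ell(u)/y$ tend to zero. For $0\le s\le T$ we have $\rho(x+su)\ge|y|/2$. The triangle inequality then gives $\rho(x+su)\gtrsim\rho(x)+s\rho(u)$. By (5),

$$\Phi(x+su)/\Phi(x)\gtrsim\{1+s\rho(u)/\rho(x)\}^p\,e^{s\max(g(u),0)}/(1+s).$$

If the conclusion failed, the right side would be $\gtrsim1+s$, which is impossible at a peak. ∎

**Step 2: Walls.** Let $\mathcal W$ be the set of $u$ with $\|u\|+\rho(u)/\rho(x)\lesssim1$. By (5) and Lemma 2(a),

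$$\Phi(x+u)\gtrsim\Phi(x)\{\rho(x+u)/\rho(x)\}^p\qquad(u\in\mathcal W). \tag{9}$$

A point $x'\in x+\mathcal W$ is on the *near side* if $\lim\ell(x')/y>0$, and on the *far side* if this limit is negative. Each side is convex. By (9), all near points are reachable, and either all far points are reachable or none is. Every near point satisfies

$$t(x')\gtrsim t, \tag{10}$$

because the other factors of $\Phi(x')$ and $\Phi(x)$ are comparable and $x$ is a peak.

Call the peak *walled* if its far side is nonempty and unreachable. For a walled peak, fix $a\in\mathcal W$ with $\ell(a)=y$.

**Lemma 3.** *At a walled peak:*

*(a) $\rho(u)\ll\rho(x)\|u\|$ for $u\in\ker\ell$.*

*(b) $\rho(u)\ll\rho(x)|u|$ whenever $|Ju|\lesssim|u|$.*

*(c) If $x'$ is on the near side, $\zeta\in\mathbb C$ and $\zeta x'\in\mathcal W$, then $|\zeta|\ll1$.*

*Proof.* (a) Let $u\in\mathcal W\cap\ker\ell$. The segment from $x+u$ to $x+u-2a$ joins the two sides, so by (9) it contains a point where $\rho\ll\rho(x)$. At that point $|\ell|\ll|y|$, so the point is $x+u-(1+o(1))a$. Hence $\rho(x+u-a)\ll\rho(x)$. The same holds with $u=0$, and subtraction gives $\rho(u)\ll\rho(x)$. For general $u\in\ker\ell$, rescale so that $\|u\|+\rho(u)/\rho(x)=1$.

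(b) Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\ell(\zeta u)=0$. By (3), $\|\zeta u\|\lesssim|u|$. Apply (a).

(c) If $|\zeta|\gtrsim1$, then $\rho(\zeta x')\gtrsim\rho(x)$. Applying (a) to $\zeta x'-\ell(\zeta x')a/y$ gives $|\ell(\zeta x')|\gtrsim|y|$. Thus $x'+s\zeta x'$ is on the far side for some bounded real $s$. It has the same shape as $x'$, so it is reachable, a contradiction. ∎

**Step 3: Two classes.** Call a peak *balanced* if

$$|u|\ll1,\quad K(u)\lesssim t\quad\Longrightarrow\quad |g(u)|+\rho(u)/\rho(x)\ll1 .$$

By rescaling, a balanced peak satisfies $|g(u)|+\rho(u)/\rho(x)\lesssim\|u\|$ for all $u$.

At an unbalanced peak, normalize a violating $u$ so that $|g(u)|+\rho(u)/\rho(x)=1$. Apply Lemma 2(b) to $u$ and $-u$. After a change of sign,

$$u\in\mathcal W,\qquad |u|\ll1,\qquad \lim g(u)>0>\lim\ell(u)/y. \tag{11}$$

The point $x+s_0u$ with $s_0=-2y/\ell(u)$ is on the far side. For $s_0\le s\le1/|u|$, (5) gives $\Phi(x+su)\gtrsim(1+s)\Phi(x)$. So $x+s_0u$ cannot be reachable. Thus *every unbalanced peak is walled*.

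Call $x_i$ and $x_j$, $i\ne j$, *twins* if $|x_i-x_j|\lesssim1$ and $t_i\asymp t_j$. If twins had $y_iy_j>0$, then (4) and log-concavity of $|\ell(x)|^pe^{-|x-\mu|^2/2}$ on their segment would give $\Phi\gtrsim\min\{\Phi(x_i),\Phi(x_j)\}$ there. One would be reachable from the other. Hence twins have $y_iy_j<0$. Two twins of one peak would be twins of each other, so each peak has at most one twin.

Twins are balanced. Indeed, suppose $u$ satisfies (11) at $x_i$. At its twin we have $K_j(u)\lesssim t_j$, $\lim g_j(u)>0$ and $\lim\ell(u)/y_j>0$, contrary to Lemma 2(b).

Twins are also walled. By (4), $\|x_j-x_i\|_i\lesssim1$, so balance gives $x_j-x_i\in\mathcal W_i$. Thus $x_j$ is an unreachable point on the far side of $x_i$.

Let *class II* consist of the unbalanced peaks and one member of each pair of twins. Let *class I* consist of the others. Peaks in class I are balanced, peaks in class II are walled, and neither class contains a pair of twins.

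**Step 4: The index.** Put $E=V$ for class I and $E=\ker\ell$ for class II. At a peak of either class,

$$|g(u)|\lesssim\|u\|\ \text{ for }u\in E;\qquad \rho(w)\ll\rho(x)\ \text{ if } w\in E,\ |w|\ll1,\ \|w\|\lesssim1. \tag{12}$$

This follows from balance in class I, and from Lemmas 2(a) and 3(a) in class II.

A real subspace $U\subset E$ is *free* at the peak if $\|u\|\lesssim|u|$ on $U$. The *index* $\nu$ is the largest dimension of a free subspace. If $U$ is free of dimension $\nu$, then

$$v\in E,\quad\|v\|\lesssim1\quad\Longrightarrow\quad\operatorname{dist}(v,U)\ll1. \tag{13}$$

Otherwise the component of $v$ orthogonal to $U$ could be adjoined to $U$.

**Lemma 4.** *Different peaks in the same class have different indices.*

*Proof.* Suppose $\nu_i=\nu_j$ and $t_i\le t_j$. In class I set $a_i=a_j=0$. Put

$$d=(x_j-a_j)-(x_i-a_i)\in E,\qquad \lambda=1+|d|\asymp1+|x_j-x_i| .$$

By (3), $\|d\|_j\lesssim\lambda$ and $\|d\|_i\lesssim\lambda t_j/t_i$. Since $g_i(u)-g_j(u)=\langle x_j-x_i,u\rangle$, (12) gives

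$$|\langle d,u\rangle|\lesssim\|u\|_i+\|u\|_j\qquad(u\in E). \tag{14}$$

Taking $u=d$ yields $\lambda\lesssim t_j/t_i$. By (3), it follows that $\|\cdot\|_j\lesssim\|\cdot\|_i$.

Let $U$ be free at $x_i$, of dimension $\nu_i$. It is then free at $x_j$, of dimension $\nu_j$. Let $d_U$ be the projection of $d$ on $U$. By (13) at $x_j$, $|d-d_U|\ll\lambda$. By (14), $|d_U|^2\lesssim|d_U|$. Hence $\lambda\lesssim1$. Since the two peaks are not twins,

$$|x_j-x_i|\lesssim1,\qquad t_i\ll t_j,\qquad K_i\asymp K_j .$$

*Case 1: class I, or class II with $|y_j|\lesssim|y_i|$.* Put $b=x_i+(y_j/y_i-1)a_i$. Then $x_j-b\in E$, $\|b-x_i\|_i\lesssim1$ and $\|x_j-b\|_j\lesssim1$. By (13),

$$x_j-b=u+w,\qquad u\in U,\quad |u|\lesssim1,\quad |w|\ll1 .$$

Here $w\in E$ and $\|w\|_j\lesssim1$. By (12), $x_j-w$ is on the near side of $x_j$. But $x_j-w=b+u$ and $\|b+u-x_i\|_i\lesssim1$. So (4) gives $t(x_j-w)\lesssim t_i\ll t_j$, contrary to (10).

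*Case 2: class II with $|y_j|\gg|y_i|$.* The vector $a_i-(y_i/y_j)a_j$ lies in $E$ and has bounded $\|\cdot\|_j$. By (13) it equals $u+w$ with $u\in U$, $|u|\lesssim1$ and $|w|\ll1$. Put

$$v=a_i-u=w+(y_i/y_j)a_j .$$

Then $|v|\ll1$, $K_i(v)\lesssim t_i$ and $\ell(v)=y_i$. Hence $\|v\|_j\ll1$, and Lemma 2(a) at $x_j$ gives $|g_j(v)|\ll1$. Therefore $|g_i(v)|\ll1$. Now Lemma 2(b) at $x_i$ gives $\rho(v)\ll\rho(x_i)$, contrary to $\ell(v)=y_i$. ∎

**Step 5: Counting.** Let $Z$ be the span of the right singular vectors of $J$ whose singular values tend to infinity. Put $Y=Z^\perp$ and $r_0=\dim Z$. Exactly $r$ singular values exceed $\sqrt\kappa$, so $r_0\le r$.

If $J^*Je=m^2e$, then $J^*J(Je)=m^{-2}Je$, because $J^2=-I$. Thus $JZ\subset Y$ and $r_0\le n$, with $JZ=Y$ if $r_0=n$.

On $Y$ we have $|Ju|\lesssim|u|$. So $Y$ is free at every peak of class I. At a peak of class II, Lemma 3(b) shows that

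$$Y'=\{u-\ell(u)a/y:\ u\in Y\}$$

is a free subspace of $\ker\ell$, obtained from $Y$ by a map tending to the identity. The indices therefore lie in $[p-r_0,p]$ in class I and in $[p-r_0,p-1]$ in class II. By Lemma 4,

$$N\le(r_0+1)+r_0 .$$

This is a contradiction if $r_0<n$. If $r_0=n$, the next lemma gives $N\le n+(n-1)$, again a contradiction.

**Lemma 5.** *If $r_0=n$, every peak has index at least $n+1$.*

*Proof.* Suppose the index is $n$. Write $x=w-Jw'$ with $w,w'\in Z$. Taking $\delta=-1$ in the definition of $K(w')$, and using (3), we get

$$K(w')\le1+|w|,\qquad K(w)\le t+|w'|. \tag{15}$$

*Class I.* If $\max(|w|,|w'|)\gtrsim1$, the longer vector spans a free line orthogonal to $Y$, so the index exceeds $n$. Otherwise balance gives $\rho(x)\le\rho(w)+\rho(w')\ll\rho(x)$. Both are impossible.

*Class II.* By Lemma 3(b), we may replace $a$ by a multiple of its projection on $Z$, and so assume $a\in Z$. Apply (13) with $U=Y'$, and then Lemma 3(a). This gives

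$$|z|+\rho(z)/\rho(x)\ll K(z)/t\qquad(z\in Z\cap\ker\ell). \tag{16}$$

Write $w=\alpha a+z$ and $w'=\alpha'a+z'$ with $z,z'\in Z\cap\ker\ell$. Put $H=1+|w|+|w'|+|\alpha|+|\alpha'|$. By (15), $K(z)+K(z')\lesssim tH$, so the left side of (16) is $o(H)$ for both $z$ and $z'$. Since

$$x=(\alpha-\mathrm i\alpha')a+z-Jz'\qquad\text{and}\qquad\rho(a)\gtrsim\rho(x),$$

we obtain $|\alpha|+|\alpha'|\lesssim1+o(H)$. The same bound follows for $|w|+|w'|$. Hence $H\lesssim1$, and (15) gives $K(w')\lesssim1$ and $K(w)\lesssim t$.

Suppose first that $t|\alpha'|\gg1$. Put $\beta=\alpha/\alpha'$, so that $1+|\beta|\ll t$. The vector $z''=w-\beta w'$ lies in $Z\cap\ker\ell$ and has $K(z'')\lesssim t$. By (16), $|\beta w'|\lesssim1$ and

$$x''=x-z''=\beta w'-Jw'$$

is on the near side. But $Jx''+\beta x''=(1+\beta^2)w'$. So $t(x'')\lesssim1+|\beta|\ll t$, contrary to (10).

Suppose now that $t|\alpha'|\lesssim1$. Then $K(tz')\lesssim t$, and (16) gives $tw'\in\mathcal W$. Let $c$ be the minimizing $\delta$ in $K(x)$, so that $|c|\le t$ and $|Jx-cx|\le t$. Choose $s$ with $sc\le0$ and with $|s|$ a small positive constant, so that $x'=x+stw'$ is on the near side. Put $\zeta=(\mathrm i-c+st)/t$. Then $|\zeta|\asymp1$, and

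$$\zeta x'=(Jx-cx)/t+sw+(s-c/t)\,s\,tw'$$

has bounded norm. By (3) and (4),

$$K(\zeta x')\lesssim K_{x'}(x')+K_{x'}(Jx')\lesssim t .$$

Also $\rho(\zeta x')\lesssim\rho(x)$. Thus $\zeta x'\in\mathcal W$, contrary to Lemma 3(c). ∎

This completes the proof of Theorem 1.

### S.3 Proof of Theorem 2

In this section $|\cdot|$ is the Euclidean norm and $\rho(x)=|x_1|$, where $x_1$ is the first coordinate.

Let $\mu$ and the $q$ columns of $\Lambda$ be linearly independent vectors in $\mathbb R^n\subset\mathbb C^n$. Put $x(b)=\mu+\Lambda b$ and

$$G(b)=|x_1(b)|^p\,e^{-|b|^2/2}/|x(b)| .$$

Let $P$ be the orthogonal projection of $\mathbb R^p$ on the complement of the range of $\Lambda$. For $\Sigma=\Lambda\Lambda^T+\sigma^2I_p$, let $\Phi_\sigma$ and $f_\sigma$ be $\Phi$ and $f$ multiplied by $|P\mu|/\sigma^2$.

**Lemma 6.** *Let $\sigma\to0$.*

*(a) For fixed $b$ and $e$, $\Phi_\sigma(x(b)+\sigma e)\to G(b)\exp(-|Pe|^2/2)$.*

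*(b) For $\tau>0$, every neighborhood of $\{x(b):G(b)\ge\tau\}$ eventually contains $\{\Phi_\sigma\ge\tau\}$.*

*Proof.* Write $Q(x)=(x-\mu)^T\Sigma^{-1}(x-\mu)$. We have $\sigma^2\Sigma^{-1}\succeq P$ and $\sigma^2\Sigma^{-1}\to P$. At $x=x(b)$, the vectors $Px=P\mu$ and $PJx=Jx$ are orthogonal. Part (a) follows from (6) and $Q(x(b)+\sigma e)\to|b|^2+|Pe|^2$.

For (b), let $\Phi_\sigma(x_\sigma)\ge\tau$. Since $Q(x)\ge c|x-\mu|^2$ with $c>0$ independent of small $\sigma$, the numerator of $\Phi$ is $O(e^{-Q/4})$. Its denominator is at least one. Hence $Q(x_\sigma)=O(\log(1/\sigma))$, and $x_\sigma=x(b_\sigma)+o(1)$ for some $b_\sigma$. By (6),

$$\sigma^2\omega(x_\sigma)t(x_\sigma)\ge(1+o(1))\,|P\mu|\,|x(b_\sigma)|,$$

which is bounded away from zero. So $Q(x_\sigma)$ and $b_\sigma$ are bounded. If $b_\sigma\to b$ along a subsequence, then $\liminf Q(x_\sigma)\ge|b|^2$ along it, and $G(b)\ge\tau$. ∎

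The map $b\mapsto[x(b)]$ is injective, because the real affine space $\{x(b)\}$ misses the origin. Suppose that $\{G\ge\tau\}$ is a finite union of disjoint compact pieces. Their images in shape space then have disjoint open neighborhoods. By Lemmas 1 and 6(b), these neighborhoods cover $\{f_\sigma\ge C\tau\}$ for small $\sigma$. So points $[x(b)]$ from different pieces, each with $G(b)>C^2D\tau$, are $D$-separated for small $\sigma$.

Now take $x(b)$ from (2). Put $R_j=e^{(2j-1)L^2/4}$ for $1\le j\le q$, put $R_{q+1}=\infty$, and let

$$\tau=\exp(-qL^2/2-L^2/8).$$

If $|x(b)|=R_j$, then $|L+b_l|\le e^{-L^2/4}$ for all $l\ge j$. As $L\to\infty$, this gives

$$\log G(b)\le-\frac{(q-j+1)L^2}2-\frac{(2j-1)L^2}4+O(\log L)=-\frac{qL^2}2-\frac{L^2}4+O(\log L).$$

Also $G=0$ when $b_1=0$. For large $L$, the compact set $\{G\ge\tau\}$ is therefore covered by the $2q+1$ disjoint open sets

$$\{|x(b)|<R_1\},\qquad \{R_j<|x(b)|<R_{j+1},\ \pm b_1>0\}\quad(1\le j\le q).$$

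The first contains $b=(-L,\dots,-L)$. The set labelled $(j,\pm)$ contains the point with $b_1=\pm1$, $b_l=0$ for $1<l\le j$, and $b_l=-L$ for $l>j$. At each of these points, $\log G=-qL^2/2+O(\log L)$. So $G>C^2D\tau$ there for large $L$. This proves the Bookstein statement.

For the Kendall statement, start from an example with $2D$ in place of $D$. Let $T_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. The Kendall density of $T_\epsilon X$ at $[T_\epsilon z]$ is proportional to (1) for $X$ with $\rho(z)=|T_\epsilon z|$. As $\epsilon\to0$, that function converges uniformly to the Bookstein density. So the chosen points remain $D$-separated for small $\epsilon$. Since $T_\epsilon$ commutes with $J$, it preserves $r_1$, which is at most $q$ by Section 4. ∎

### S.4 Proof of Theorem 3

*Upper bound.* Fix $\epsilon>0$. Implied constants now depend only on $k$ and $\epsilon$. For one component, put

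$$\bar\rho=\rho(\mu)+\max_{|u|=1}\rho(u),\qquad \bar t=t(\mu)+\max_{|u|=1}K_\mu(u),\qquad \bar\Phi=\frac{\bar\rho^{\,p}}{\omega(\mu)\bar t}.$$

By the Hahn–Banach theorem, there is a linear functional $\ell$ dominated by $\rho$ with $|\mathrm E\,\ell(X)|+\operatorname{sd}\ell(X)\ge\bar\rho/2$. The same construction applies to $K_\mu$. For normal variables $\xi$,

$$\Pr\{|\xi|<\delta(|\mathrm E\xi|+\operatorname{sd}\xi)\}\to0$$

uniformly as $\delta\to0$. So there are $R$ and $\delta$, depending only on $k$ and $\epsilon$, such that with probability at least $1-\epsilon$,

$$|X-\mu|\le R,\qquad |\ell(X)|\ge\delta\bar\rho,\qquad 1+K_\mu(X)\ge\delta\bar t. \tag{17}$$

On this event, (3) gives $t(X)\gtrsim\bar t$, so $\Phi(X)\lesssim\bar\Phi$. For the line $\mathbb CX$ we also have $\rho(\hat x)+\rho_+\lesssim\bar\rho\lesssim\rho(X)$. Thus (7) and (8) give $f([X])\lesssim\Phi(X)\lesssim\bar\Phi$.

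On the other hand, (4) gives $\Phi\gtrsim\bar\Phi$ on each of the two convex sets $\{|x-\mu|\le R,\ \pm\ell(x)\ge\delta\bar\rho\}$. Hence two observations $X$ and $X'$ that satisfy (17), with the same sign of $\ell$, are joined by a path on which $f\gtrsim f([X])$.

Let $F=\sum_m\pi_mf_m$ be the mixture density. For each $m$, the probability that an observation $S$ has label $m$ and satisfies $\pi_mf_m(S)<\epsilon F(S)$ is at most $\epsilon$. Assign each observation to one of $2M$ cells according to its label and sign. Outside an event of probability $N(M+1)\epsilon$, two observations $S$ and $S'$ in the same cell are joined by a path on which $F\gtrsim F(S)$. They are therefore not $D$-separated once $D$ is large.

By Maclaurin's inequality, the probability of $N$ different cells is largest when the cells are equally likely. Letting $D\to\infty$ and then $\epsilon\to0$ gives the upper bound.

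*Lower bound.* Use Section S.3 with $q=1$ and $x(b)=(b,1,0,\dots,0)$. For every $\tau>0$, the set $\{G\ge\tau\}$ splits into two compact pieces according to the sign of $b$.

Let component $m$ be the image of this model under the map that adds $\mathrm im$ times the first coordinate to the second. This translates the first Bookstein coordinate by $\mathrm im$. Give the $M$ components equal weights. The translated images of the pieces are $2M$ disjoint compact sets.

In the normalization of Lemma 6, the mixture density is at least $C\tau$ only where some component density is. For small $\sigma$, this happens only near these $2M$ sets. At an observation generated from $(b,e)$, the lower limit of the mixture density is at least $G(b)\exp(-|Pe|^2/2)/(CM)$, which is almost surely positive.

Fix the labels and the variables $(b,e)$ of all observations, and choose $\tau$ small enough. If the pairs (label, sign of $b$) are all different, the observations are $D$-separated for all small $\sigma$. These pairs are uniform on $2M$ values, so Fatou's lemma gives the lower bound for every $D$. ∎

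### S.5 Proof of Proposition 1

Here the Mahalanobis inner product is the real part of a Hermitian product $(\cdot,\cdot)$. For $|z|=1$, the formula for noncentral chi-squared moments gives

$$f([z])\propto\rho(z)^{2n}\,\psi(s),\qquad s=|(\mu,z)|^2,\qquad \psi(s)=e^{s/2}\mathcal L_{n-1}(-s/2).$$

The Laguerre polynomial $\mathcal L_{n-1}$ has only positive zeros. So $\psi$ is increasing and log-concave on $[0,\infty)$.

Any two shapes lie on a complex projective line, so it suffices to work on such a line. As in Davis's (1971) proof of the Toeplitz–Hausdorff theorem, identify it with a sphere in $\mathbb R^3$ on which $\rho^2$ and $s$ are affine functions. Both functions factor through an orthogonal projection of the sphere onto a disc.

Since $n\log\rho^2+\log\psi(s)$ is concave on the disc, an upper level set is the preimage of a convex subset $A$ of the disc. There is a direction in the plane along which both affine functions are nondecreasing. Hence $A$, if nonempty, meets the boundary circle. Its preimage consists of two copies of $A$ joined there, and is connected. ∎
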